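# Sparse Recovery with Fully Shuffled Labels: A Sharp Trade-off Between SNR and Column Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the model $y=\Pi^\natural X\beta^\natural+w$, in which a $k$-sparse signal $\beta^\natural\in\mathbb R^p$ is measured $n$ times and the measurements arrive in an unknown order. Exhaustive search over supports is known to succeed for Gaussian designs at a polynomial *signal-to-noise ratio* ($\mathsf{snr}$). We ask how much of this search can be avoided. An estimator has *column degree* $D$ if it is a sum of terms, each depending arbitrarily on $y$ and on at most $D$ columns of $X$.

We take a random permutation, a random support with Gaussian values, and an i.i.d. design over a fixed finite alphabet with entropy $H$. In the regime $k\to\infty$, $p\ge k^4$, $k(k+\log p)\lesssim n\le p^{O(1)}$, $\log n=o(k)$ and $\log\mathsf{snr}\asymp k$, we prove that support recovery undergoes an all-or-nothing transition at column degree
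$$\Big(k-\frac{\log \mathsf{snr}}{2H}\Big)_++o(k).$$
For Gaussian designs with $p\ge k^4$, degree $(1-o(1))k$ is necessary at every $\mathsf{snr}$. These lower bounds are unconditional, but they concern this class of estimators and not all algorithms.

The matching search procedure also recovers the permutation. At degree $D$ it runs in time $p^{D+o(k)}$ when $k=o(\log p)$. For $\pm1$ designs with $n\ge p^{\Omega(1)}$ and $3\log_2n\le k\le\sqrt n/3$, we further give a polynomial-time estimator that succeeds when $\log\mathsf{snr}\gtrsim k^2\log k$.

## 1 Introduction

We consider sparse linear measurements whose order has been lost:
$$y=\Pi^\natural X\beta^\natural+w. \tag{1}$$
The design $X\in\mathbb R^{n\times p}$ and the labels $y\in\mathbb R^n$ are observed. The permutation matrix $\Pi^\natural$, the $k$-sparse signal $\beta^\natural$ and the noise $w$ are not. The model arises in record linkage, de-anonymization and sensor networks.

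Zhang and Li (2023) showed that, for Gaussian designs, the permutation and the support can be recovered when $n\gtrsim k\log p$, $\log\mathsf{snr}\gtrsim\log n$, and the nonzero entries are not too small. Their estimator tries all $\binom pk$ supports. Their efficient alternative requires that only $O(n/\log n)$ rows be moved. This leaves a basic question: when all labels are shuffled, is the search over supports necessary, and can a higher $\mathsf{snr}$ replace it?

We measure the search by the number of columns that an estimator must examine jointly. With known correspondence and $n\gg k\log p$, one column at a time is enough, since correlating each column with $y$ finds most of the support. Exhaustive search examines $k$ at a time. In the regime stated in the abstract, we determine the required number to first order. It depends on the design only through the entropy $H$ of one entry: every $2H$ nats of $\log\mathsf{snr}$ remove one column from the search. For a $\pm1$ design, this is one column per 6 dB.

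**Related work.** Noiseless identifiability was studied by Unnikrishnan et al. (2018) and, for sparse signals, by Peng and Tsakiris (2021). Statistical thresholds for the permutation are due to Pananjady et al. (2018) and Lufkin et al. (2024). Gong et al. (2026) study detection and signal estimation, including a sparse setting. Emiya et al. (2014) proposed a branch-and-bound method for the sparse problem.

Polynomial-time guarantees under arbitrary shuffling come from lattice reduction. Hsu et al. (2017) treat noiseless Gaussian designs with $n>p$. For signals with values in a known discrete set, the single-measurement methods of Gamarnik et al. (2021) can be applied to the sum of the labels. The closest lower bound is due to Li (2025). For dense signals and Gaussian designs, it shows that polynomials of degree $o(p^{1/4})$ fail to detect the model, even without noise. We are not aware of an earlier result on shuffled regression that locates a degree threshold or describes its dependence on $\mathsf{snr}$.

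Column degree is an instance of the coordinate degree of Hopkins (2018) and Kunisky (2024). Our lower bound adapts an argument of Schramm and Wein (2022) and uses a second-moment identity of Bai and Hsing (2005); see also Jiao et al. (2025). The smoothing of one random subset sum is a familiar phenomenon (Han and Verdú, 1993; Impagliazzo and Naor, 1996). We need it for exponentially many subsets at once, at the Shannon rate. The first two stages of our polynomial-time estimator follow ideas of Nguyen and Stern (1999) and Coron and Gini (2020).

**Contributions.** Our results concern the random model of Section 2. The ranges of $n$, $k$ and $p$ are given in the abstract and in each theorem.

- For finite alphabets, we prove that estimators of column degree below $k-\frac{\log\mathsf{snr}}{2H}-\varepsilon k$ do asymptotically no better than the zero estimator. For Gaussian designs, the same holds below $(1-\varepsilon)k$ at any $\mathsf{snr}$.
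- We give a partial-search estimator that attains the finite-alphabet bound. It guesses part of the support and reads the rest from individual labels.
- For $\pm1$ designs and $\log\mathsf{snr}\gtrsim k^2\log k$, we give a polynomial-time estimator that allows $n\ll p$ and any permutation.

**Notations.** Logarithms are natural. The constants $c,C>0$ may change from line to line. They depend only on the law of the design entries and on parameters declared fixed. We write $X_a$ for column $a$ and $X_J$ for the columns in $J$. For a function on a probability space, $\|\cdot\|$ is the $L^2$ norm.

## 2 Problem Statement

In (1), the following objects are independent.

- The entries of $X$ are i.i.d. with a fixed law $\mu$ of mean zero and variance one.
- The positions $(s_1,\dots,s_k)$ form a uniformly random tuple of distinct indices. We write $S=\{s_1,\dots,s_k\}$.
- The amplitudes are $b\sim N(0,I_k)$. We set $\beta^\natural_{s_l}=b_l$, and all other entries are zero.
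- The permutation $\Pi^\natural$ is uniform, and $w\sim N(0,\sigma^2I_n)$.

We put $\mathsf{snr}=k/\sigma^2$ and assume that $k$ is known. The law $\mu$ is either $N(0,1)$ or supported on a finite set $\mathcal A$. In the finite case, $H$ is its Shannon entropy, $\mu_{\min}$ and $\mu_{\max}$ are its smallest and largest atoms, $A=\max_{x\in\mathcal A}|x|$, and $\Delta$ is the smallest gap in $\mathcal A$.

**Definition.** A function $F(X,y)$ has *column degree at most $D$* if it is a sum of measurable functions, each depending on $y$ and on at most $D$ columns of $X$. For each $y$, the summands must be square integrable in those columns, which is automatic for finite alphabets. We set
$$\mathsf{MMSE}_D=\inf\ \mathbb E\sum_{a=1}^p\big(F^{(a)}(X,y)-\mathbb 1\{a\in S\}\big)^2,$$
where each $F^{(a)}$ has column degree at most $D$.

The zero estimator has error $k$. The class contains all polynomials of degree $D$ in $X$ whose coefficients are arbitrary functions of $y$. In particular, it allows unlimited computation on the labels, including lattice reduction.

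The main results are organized as follows.

| Type | Result | Design |
|---|---|---|
| Inachievability | Degree lower bound (Theorem 1) | finite alphabet or Gaussian |
| Achievability | Partial search (Theorem 2) | finite alphabet |
| Both | Sharp threshold (Corollary 1) | finite alphabet |
| Achievability | Polynomial time (Theorem 3) | $\pm1$ |

## 3 Lower Bounds on the Column Degree

**Theorem 1.** *Fix $\varepsilon,\kappa>0$ and $R\ge0$. Let $k\to\infty$ with $p\ge k^4$. Suppose that one of the following holds.*

*(i) The alphabet is finite, $n\le p^\kappa$, $\log n=o(k)$, $e^{-Rk}\le\sigma\le1$, and $D\le(1-R/H-\varepsilon)k$.*

*(ii) The design is Gaussian and $D\le(1-\varepsilon)k$, with $n$ and $\sigma\ge0$ arbitrary.*

*Then $\mathsf{MMSE}_D\ge(1-o(1))k$. This remains true if the estimator is also given the amplitudes $b$.*

The proof is in Appendix A. Here we explain where the threshold comes from.

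Zhang and Li view the whole vector $y$ as the output of a Gaussian channel. We apply that view to a single label, which carries about $\frac12\log\mathsf{snr}=Rk$ nats. Suppose that an estimator examines $D$ columns of the support. The other $k-D$ entries of a row have entropy $(k-D)H$. If this exceeds $Rk$, their contribution to the label cannot be resolved, and it acts as smooth noise of variance of order $k$. A shuffled sample observed through that much noise carries little information, so the correct $D$ columns do not stand out among the $\binom pD$ candidates.

There are two obstacles to making this rigorous. First, an estimator may exploit the most favorable of exponentially many subsets of the support, so smoothing must hold for all of them. Second, for some subsets a few rows escape the smoothing. We show that only boundedly many rows do so for each subset, and that their cost is affordable.

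**Remark 1.** For $\pm1$ designs in the regime of Theorem 1, estimators of column degree $o(k)$ need $\mathsf{snr}\ge4^{(1-o(1))k}$.

**Remark 2.** Theorem 1 does not cover every polynomial-time algorithm. Lattice reduction applied to all columns at once lies outside the class, and it solves the noiseless Gaussian problem when $n>p$ (Hsu et al., 2017). The guarantees for such methods need a precision polynomial in $p$, far beyond the range $\log\mathsf{snr}=O(k)$ of case (i).

## 4 The Partial-Search Estimator

This section shows that case (i) is tight. The estimator guesses $d=k-m$ columns and decodes the other $m$ entries of each row from a label. It accepts a column when the decoding predicts that column exactly.

Define
$$H_m=mH+2\log(1/\mu_{\min})\sqrt{m\log n},\qquad \eta=e^{-H_m}n^{-12},$$
$$\mathcal T=\{z\in\mathcal A^m:\mu^{\otimes m}(z)\ge e^{-H_m}\},\qquad \Gamma=\tfrac{\eta}{Ak}\mathbb Z^k\cap[-n,n]^k .$$
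Fix an ordering of $\mathcal T$.

**Algorithm 1 (Partial search).**

- **Stage I: Support set detection.** Repeat the following for every ordered $d$-tuple $J$ of distinct columns and every $\gamma\in\Gamma$.
  1. For each row $i$, find the first $z\in\mathcal T$ such that $\langle (X_{i,J},z),\gamma\rangle$ is within $\eta$ of some label, and set $\hat x_i=z_1$. If some row has no such $z$, discard $(J,\gamma)$.
  2. Say that $J$ *certifies* each $a\notin J$ with $X_a=\hat x$.

  Let $\hat S$ be the set of all certified columns.
- **Stage II: Permutation recovery.** Find $\gamma\in\Gamma$ and $\hat\Pi$ with $\|y-\hat\Pi X_{\hat S}\gamma\|_\infty\le\eta$. For each $\gamma$, this is decided by sorting.

**Theorem 2.** *Let the alphabet be finite and $m\ge1$. For a sufficiently large constant $C$, assume*

*(i) $k-m\ge C\log n$,*

*(ii) $n\ge Ck\,(m+\log(np))$,*

*(iii) $\frac12\log\mathsf{snr}\ge H_m+14\log n$.*

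*Then Algorithm 1 returns $(\Pi^\natural,S)$ with probability $1-O(1/n)$, using $p^{k-m+1}e^{O(k(m+\log n))}$ arithmetic operations. Moreover, $\mathsf{MMSE}_{k-m+1}=O(1/n)$.*

*If $b$ is known, Stage I can be run with $\Gamma$ replaced by the $k$ cyclic shifts of $b$. It then recovers $S$ with the same probability in $p^{k-m+1}e^{O(m)}n^{O(1)}$ operations, and (ii) relaxes to $n\ge Ck\log(np)$.*

With $m=1$ and $k\gtrsim\log n$, the requirements are $n\gtrsim k\log(np)$ and $\log\mathsf{snr}\gtrsim\log n$. Thus polynomial $\mathsf{snr}$ suffices statistically for these designs, while Theorem 1 demands exponential $\mathsf{snr}$ to remove a constant fraction of the search.

Theorems 1 and 2 together give our main result.

**Corollary 1 (Sharp trade-off).** *Let the alphabet be finite, fix $\kappa>0$, and let $C$ be a sufficiently large constant. Suppose that $k\to\infty$ and*
$$p\ge k^4,\qquad Ck(k+\log p)\le n\le p^\kappa,\qquad \log n=o(k),$$
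$$\frac{\log\mathsf{snr}}{2k}\to R\in(0,\infty),\qquad \frac Dk\to\tau .$$
*Then*
$$\frac{\mathsf{MMSE}_D}{k}\to1\quad\text{if }\tau<1-\frac RH,\qquad\qquad \mathsf{MMSE}_D\to0\quad\text{if }\tau>\Big(1-\frac RH\Big)_+ .$$

**Remark 3.** In the second case, Algorithm 1 takes time at most $p^{\tau k+o(k)}$ when $k=o(\log p)$. If $b$ is known, the same bound holds for support recovery throughout the range of the corollary. For unknown $b$ and $k\gg\log p$, the search over $\Gamma$ dominates the cost, and the corollary is then a statement about column degree only.

## 5 A Polynomial-Time Estimator

When $R>H$, a label has enough precision to describe all $k$ relevant entries of its row. The remaining difficulty is to decode them quickly without knowing $b$. For $\pm1$ designs, we do this at a higher $\mathsf{snr}$.

A *signed tuple* is an ordered tuple of distinct columns, each with a sign. The *type* of $t$ vectors in $\{\pm1\}^n$ records how often each pattern in $\{\pm1\}^t$ occurs as a row. Types are unchanged by shuffling.

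**Algorithm 2.**

- **Stage I: Subspace recovery.** Find integer relations among the labels by lattice reduction. They determine the column space of $\Pi^\natural X_S$.
- **Stage II: Unmixing.** Extract the columns of $\Pi^\natural X_S$, up to sign and order, by solving linear systems.
- **Stage III: Matching.** For a constant $t$, compare the types of $t$-tuples of these vectors with the types of signed $t$-tuples of $X$. This identifies the columns and their signs. Then match the rows.

Appendix C specifies each stage.

**Theorem 3.** *Fix $\theta>0$ and let $\mu$ be uniform on $\{\pm1\}$. Assume*
$$n\ge p^\theta,\qquad 3\log_2n\le k\le\sqrt n/3,\qquad \log\mathsf{snr}\ge Ck^2\log k$$
*for a sufficiently large constant $C$. With probability $1-O(1/n)$, Algorithm 2 returns $(\Pi^\natural,S)$ in time polynomial in $n$. The exponent depends only on $\theta$.*

For example, $k=p^{1/4}$ and $n=9\sqrt p$ satisfy the dimension conditions of both Theorem 1 and Theorem 3 for large $p$. The recovery guarantees in Theorems 2 and 3 hold for each fixed support and each fixed permutation.

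## 6 Conclusion

For random sparse signals and finite-alphabet designs, in the regime of Corollary 1, we have determined how many columns must be examined jointly when all labels are shuffled. The answer is the sparsity minus the number of design symbols that one label can carry. For Gaussian designs with $p\ge k^4$, no $\mathsf{snr}$ lowers the required column degree by a constant fraction.

Two questions remain. The first is whether polynomial time is attainable for $\pm1$ designs at $\log\mathsf{snr}=O(k)$. The second is whether a reduction from a standard hardness assumption can extend the lower bound to all algorithms in that range.

## Appendix A. Proof of the Lower Bound

### A.1 Proof of Theorem 1

Let $Z$ be the $n\times k$ matrix with columns $X_{s_1},\dots,X_{s_k}$, and let $Q=\mu^{\otimes n}$ be the law of a column. Since the noise is i.i.d., we may write $y=\Pi^\natural(Zb+w)$. The tuple $(b,Z,w,y)$ is independent of the positions and of the remaining columns.

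Choose $C_0$ with $\mathbb P(|b_1|\notin[1/C_0,C_0])\le\varepsilon/4$. With probability $1-o(1)$,
$$\|b\|_2^2\le2k,\qquad\|b\|_\infty\le2\sqrt{\log k},\qquad\#\{l:|b_l|\notin[1/C_0,C_0]\}\le\varepsilon k/2. \tag{2}$$
We condition on such a $b$. In case (i), we also require that $b$ satisfy the conclusion of Lemma 3 below.

For $K\subseteq[k]$ and $x\sim\mu^{\otimes k}$, let $f_K$ be the density of
$$U_K=\langle b_K,x_K\rangle+w_1,$$
and put $f=f_{[k]}$. For $I\subseteq[k]$ with $1\le|I|=j\le D$, put $K=[k]\setminus I$ and
$$\ell(x_I,v)=\frac{f_K(v-\langle b_I,x_I\rangle)}{f(v)}.$$
This is the joint density of $x_I$ and its label, relative to the product of their marginals. The associated operator is a conditional expectation, so its norm is one.

**Step I: a second-moment bound.** We construct an event $\mathcal G$, determined by $(Z,w)$ and of probability $1-o(1)$, with the following property. If $\Lambda_I$ is the density of the measure $\mathbb P((Z_I,y)\in\cdot\,,\ \mathcal G)$ relative to $Q^{\otimes I}\otimes f^{\otimes n}$, then
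$$\|\Lambda_I\|^2\le p^{j/10}\qquad\text{whenever }1\le|I|=j\le D. \tag{3}$$
In the notation of Lemma 2, we always have $0\le\Lambda_I\le\mathrm{Per}_n[\ell]$.

*Gaussian design.* Take $\mathcal G$ to be the whole space. By Mehler's formula, the singular values of $\ell$ are $1,r,r^2,\dots$, where
$$r^2=\frac{\|b_I\|_2^2}{\|b\|_2^2+\sigma^2}\le1-\frac{\varepsilon}{4C_0^2}$$
by (2). Lemma 2(b) gives $\|\Lambda_I\|^2\le C$, which implies (3).

*Finite alphabet.* Call row $i$ *$K$-bad* if $f_K(\langle b_K,Z_{i,K}\rangle+w_i)>C_1/\sqrt k$, with $C_1$ from Lemma 3. Rows are $K$-bad independently, each with probability at most $e^{-c_1k}$. Put $r_0=\lceil1/c_1\rceil$. Let $\mathcal G$ be the event that every $K$ with $|K|\ge k-D$ has at most $r_0$ bad rows. Since $\log n=o(k)$,
$$\mathbb P(\mathcal G^c)\le2^k(ne^{-c_1k})^{r_0+1}=o(1).$$

Split $\ell=\ell_{\rm g}+\ell_{\rm b}$, where $\ell_{\rm b}$ is the part on which the numerator $f_K$ exceeds $C_1/\sqrt k$. For each $v$, the mean of $\ell(x_I,v)$ over $x_I$ is one. Hence $\ell\le\mu_{\min}^{-j}$, and
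$$\|\ell_{\rm b}\|^2\le\mu_{\min}^{-j}e^{-c_1k}.$$
Also $\ell_{\rm g}(x_I,v)\le C_1/(\sqrt k\,f(v))$. Therefore, for any $T>0$,
$$\|\ell_{\rm g}\|^2\le\frac{2TC_1}{\sqrt k}+\mu_{\min}^{-j}\,\mathbb P(|y_1|>T).$$
A label is centered and sub-Gaussian with variance proxy $O(k)$. Taking $T=C\sqrt{jk}$ gives $\|\ell_{\rm g}\|^2\le C\sqrt j$. The operator norm of $\ell_{\rm g}$ is at most one, because $0\le\ell_{\rm g}\le\ell$.

Summing over the possible sets $\mathcal B$ of $K$-bad rows gives
$$\Lambda_I\le\sum_{|\mathcal B|\le r_0}\frac1{n!}\sum_\pi\prod_{i\in\mathcal B}\ell_{\rm b}(Z_{i,I},y_{\pi(i)})\prod_{i\notin\mathcal B}\ell_{\rm g}(Z_{i,I},y_{\pi(i)}).$$
Fix $\mathcal B$ and the restriction of $\pi$ to it. The average over the rest of $\pi$ is a product of $|\mathcal B|$ factors $\ell_{\rm b}$ and one factor $\mathrm{Per}_{n-|\mathcal B|}[\ell_{\rm g}]$, all in disjoint variables. The triangle inequality and Lemma 2(a) yield
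$$\|\Lambda_I\|^2\le\Big(\sum_{t=0}^{r_0}(n\|\ell_{\rm b}\|)^t\Big)^2e\,(n+1)^{C\sqrt j}\le C^j(n+1)^{C\sqrt j},$$
where we used $n^2e^{-c_1k}\le1$. As $n\le p^\kappa$, this proves (3) for $j\ge j_0$, where $j_0$ is a constant.

Now let $j<j_0$. For large $k$, (2) gives $|\langle b_I,x_I-x_I'\rangle|\le\log k$ for all $x_I,x'_I$. Since $f$ is an average of the translates $f_K(\cdot-\langle b_I,x_I'\rangle)$, Lemma 3(b) gives $\|\ell-1\|_{L^1}=o(1)$, uniformly in $I$. The singular values $\lambda_0=1,\lambda_1,\dots$ of $\ell$ thus satisfy
$$\sum_{i\ge1}\lambda_i^2=\|\ell-1\|^2\le\mu_{\min}^{-j_0}\|\ell-1\|_{L^1}=o(1).$$
Lemma 2(b) gives $\|\Lambda_I\|^2\le2$. This completes the proof of (3).

**Step II: conditioning on the labels.** By (3) and Markov's inequality, with probability at least $1-4\sum_{j\ge1}p^{-j/10}=1-o(1)$ over $y$,
$$\binom kj^{-1}\sum_{|I|=j}\|\Lambda_I(\cdot,y)\|^2\le\tfrac14p^{j/5}\qquad(1\le j\le D).$$
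With probability $1-o(1)$, we also have $\mathbb P(\mathcal G\mid y)\ge1/2$. Given such a $y$ and the event $\mathcal G$, the density of $Z_I$ is $\Lambda_I(\cdot,y)/\mathbb P(\mathcal G\mid y)$.

Lemma 1 therefore applies to the conditional model with $M=p^{1/10}$. Its hypothesis $50M^2k^3\le p$ holds for large $k$, because $p\ge k^4$. Summing over the $p$ coordinates, the conditional error is at least
$$k\big(1-302M^2k/p\big)=(1-o(1))k.$$
The excluded events have total probability $o(1)$, and the loss is nonnegative on them. The whole argument is conditional on $b$, so the estimator may depend on $b$. ∎

### A.2 Supporting lemmas

The first lemma adapts the Jensen and triangular-inversion argument of Schramm and Wein (2022) to column degree.

**Lemma 1.** *Let $Q$ be a probability law and let $Z=(Z_1,\dots,Z_k)$ be random. Suppose that $Z_I$ has a density $\phi_I$ relative to $Q^{\otimes I}$ whenever $|I|\le D\le k$, and that for some $M\ge1$,*
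$$\binom kj^{-1}\sum_{|I|=j}\|\phi_I\|^2\le M^{2j}\qquad(1\le j\le D).$$
*Draw $X^0\sim Q^{\otimes p}$ and uniform distinct positions $(s_l)$, independently of each other and of $Z$. Form $X$ by replacing $X^0_{s_l}$ with $Z_l$. If $p\ge50M^2k^3$ and $\rho=k/p$, then every $F(X)$ of column degree at most $D$ satisfies*
$$\mathbb E(F-\mathbb 1\{1\in S\})^2\ge\rho-302M^2\rho^2.$$

*Proof.* We may assume $\mathbb EF^2<\infty$. Apply the Hoeffding decomposition under $Q^{\otimes p}$ to each summand of $F$. This gives $F=\sum_{|J|\le D}F_J(X_J)$, where $F_J$ has zero $Q$-mean in each of its variables.

Given the set $S$, and for $J\subseteq S$, the density $\bar\phi_J$ of $X_J$ is an average of the $\phi_I$ with $|I|=|J|$ and permuted arguments. It does not depend on $S$, and $\|\bar\phi_J\|\le M^{|J|}$.

Put $q_{J,K}=\mathbb P(J\setminus S=K)$. Then $\mathbb E[F\mid X^0]=\sum_KG_K(X_K^0)$, where
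$$G_K=\sum_{J\supseteq K}q_{J,K}\int F_J\,\bar\phi_{J\setminus K}\,dQ^{\otimes(J\setminus K)}.$$
Each $G_K$ has zero mean in each of its variables, so these functions are orthogonal. Jensen's inequality gives $\mathbb EF^2\ge\sum_K\|G_K\|^2$.

Since $q_{J,J}\ge1-k^2/p\ge1/2$, we can define functions $u_J$, for $|J|\le D$, recursively by
$$\sum_{K\subseteq J}q_{J,K}\,u_K\otimes\bar\phi_{J\setminus K}=\mathbb P(J\cup\{1\}\subseteq S)\,\bar\phi_J .$$
Given $S$, the term $F_J$ has mean zero unless $J\subseteq S$. Hence
$$\mathbb E[F\,\mathbb 1\{1\in S\}]=\sum_J\mathbb P(J\cup\{1\}\subseteq S)\langle F_J,\bar\phi_J\rangle=\sum_K\langle G_K,u_K\rangle .$$
Completing the square gives
$$\mathbb E(F-\mathbb 1\{1\in S\})^2\ge\rho-\sum_K\|u_K\|^2. \tag{4}$$

We claim that, with $j=|J|$,
$$\|u_J\|\le\rho^{|J\cup\{1\}|}(5M)^jj!\,.$$
This holds for $u_\emptyset=\rho$. For $j\ge1$, use $q_{J,K}\le\rho^{|J\setminus K|}$ and $|K\cup\{1\}|+|J\setminus K|\ge|J\cup\{1\}|$. By induction,
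$$\frac{\|u_J\|}{\rho^{|J\cup\{1\}|}M^j}\le2\Big(1+\sum_{i<j}\binom ji5^ii!\Big)\le2+2(e^{1/5}-1)5^jj!\le5^jj!\,.$$

Put $\vartheta=25M^2k^3/p\le1/2$. Using $\binom pj\le p^j/j!$ and $j!\le k^j$, we obtain
$$\sum_{J\not\ni1}\|u_J\|^2\le\rho^2\sum_{j\ge0}\vartheta^j\le2\rho^2,\qquad \sum_{J\ni1}\|u_J\|^2\le25M^2\rho^2\sum_{j\ge1}j^2\vartheta^{j-1}\le300M^2\rho^2 .$$
Substituting in (4) finishes the proof. ∎

**Lemma 2.** *Let $\ell$ be a square-integrable kernel on a product of two probability spaces, with singular values $1\ge\lambda_0\ge\lambda_1\ge\cdots$. Define*
$$\mathrm{Per}_n[\ell]=\frac1{n!}\sum_\pi\prod_{i=1}^n\ell(x_i,v_{\pi(i)}).$$
*Then*

*(a) $\|\mathrm{Per}_n[\ell]\|^2\le e\,(n+1)^{\|\ell\|^2}$;*

*(b) $\|\mathrm{Per}_n[\ell]\|^2\le\prod_{i\ge1}(1-\lambda_i^2)^{-1}$.*

*Proof.* As in Bai and Hsing (2005), expand the square and integrate along cycles. The cycle-index formula gives
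$$\|\mathrm{Per}_n[\ell]\|^2=\frac1{n!}\sum_\pi\ \prod_{\text{cycles }O\text{ of }\pi}\ \sum_i\lambda_i^{2|O|}=[z^n]\prod_{i\ge0}(1-z\lambda_i^2)^{-1}.$$
All coefficients are nonnegative, and those of the factor $i=0$ are at most one. This proves (b).

For (a), use $1-zt\ge(1-z)^t$ for $t\in[0,1]$ and $z\in(0,1)$. The coefficient is then at most $z^{-n}(1-z)^{-\|\ell\|^2}$. Take $z=n/(n+1)$. ∎

**Lemma 3 (Uniform smoothing).** *In case (i) of Theorem 1, there are $c_1,C_1>0$ such that the following holds with probability $1-o(1)$ over $b$. For every $K\subseteq[k]$ with $|K|\ge(R/H+\varepsilon)k$,*

*(a) $\mathbb P\big(f_K(U_K)>C_1/\sqrt k\ \big|\ b\big)\le e^{-c_1k}$;*

*(b) $\int|f_K(u)-f_K(u-v)|\,du\le C_1k^{-1/4}$ for all $|v|\le\log k$.*

*Proof.* Choose $\delta\in(0,1/4)$ so small that
$$(1-\delta)^2(1-2\delta)(R+\varepsilon H/3)>R. \tag{5}$$
For a large constant $L$, we can write
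$$\mu^{\otimes L}=(1-\delta)\nu+\delta\nu',$$
where $\nu,\nu'$ are probability laws and every atom of $\nu$ is at most $e^{-(1-\delta)HL}\le1/2$. Indeed, let $\nu$ be $\mu^{\otimes L}$ conditioned on the words of probability at most $e^{-(1-\delta/2)HL}$. By the law of large numbers, these words have total mass at least $1-\delta$.

Cut the first indices of $K$ into $N=\lceil(R/H+\varepsilon/3)k/L\rceil$ blocks of length $L$. Let $K'$ consist of the last $\lceil\varepsilon k/2\rceil$ indices of $K$. For large $k$, it is disjoint from the blocks.

Generate each block of $x$ from the mixture above, and let $\mathcal N$ be the set of blocks drawn from $\nu$. Then $|\mathcal N|\ge(1-2\delta)N$ with probability at least $1-e^{-ck}$. Given $\mathcal N$, the squared modulus of the characteristic function of $U_K$ is at most
$$\psi(\xi)=e^{-\sigma^2\xi^2}\prod_{B\in\mathcal N}|\hat\nu(\xi b_B)|^2\prod_{l\in K'}|\hat\mu(\xi b_l)|^2 .$$

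Put $\xi_0=\pi/(\Delta C_0)$. In Steps I and II, we show for each fixed $(K,\mathcal N)$ with $|\mathcal N|\ge(1-2\delta)N$ that
$$\int_{|\xi|\ge\xi_0}\psi(\xi)\,d\xi\le e^{-ck} \tag{6}$$
with probability at least $1-2\cdot8^{-k}$ over $b$. There are at most $4^k$ such pairs, so (6) then holds for all of them with probability $1-o(1)$.

**Step I: reducing the integral to $O(k)$.** Reveal the amplitudes one block of $\mathcal N$ at a time. Let $\psi_t$ be the product of $e^{-\sigma^2\xi^2}$ and the first $t$ block factors, and let $W_t=\int\psi_t$. Then $W_0=\sqrt\pi/\sigma$ and $W_{t+1}\le W_t$.

Let $B$ be the next block and let $x,x'\sim\nu$ be independent. We have $W_{t+1}=\omega W_t+Y_t$, where
$$\omega=\mathbb P(x=x')\le e^{-(1-\delta)HL},$$
$$Y_t=\mathbb E_{x,x'}\Big[\mathbb 1\{x\ne x'\}\int\psi_t(\xi)\cos\big(\xi\langle b_B,x-x'\rangle\big)\,d\xi\Big].$$
The function $\psi_t$ is an integrable characteristic function, so Fourier inversion gives $Y_t\ge0$. Averaging over the fresh Gaussian vector $b_B$ gives
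$$\mathbb E[Y_t\mid\text{past}]\le\int e^{-\Delta^2\xi^2/2}\,d\xi\le C.$$

Call the step *bad* if $Y_t>k$. Its conditional probability is at most $C/k$. The probability of more than $\delta|\mathcal N|$ bad steps is therefore at most
$$2^k(C/k)^{\delta|\mathcal N|}\le8^{-k}$$
for large $k$. Since $\omega\le1/2$, every step that is not bad multiplies $(W_t-2k)_+$ by at most $\omega$. By (5),
$$W_{|\mathcal N|}\le2k+\sqrt\pi\,e^{Rk}\,\omega^{(1-\delta)(1-2\delta)N}\le3k .$$

**Step II: removing high frequencies.** Two atoms at distance $\Delta$ give
$$|\hat\mu(t)|^2\le1-4\mu_{\min}^2\sin^2(\Delta t/2). \tag{7}$$
For $|\xi|\ge\xi_0$, the variable $\Delta\xi b_l/2$ modulo $\pi$ has a density bounded by a constant. Thus $\mathbb P(|\sin(\Delta\xi b_l/2)|\le\zeta)\le C\zeta$ for every $\zeta>0$.

Reveal the $b_l$ with $l\in K'$ one at a time. By Markov's inequality, with conditional probability at least $1-2C\zeta$, the frequencies with $|\sin(\Delta\xi b_l/2)|>\zeta$ carry at least half of the current integral over $|\xi|\ge\xi_0$. In that case, (7) shows that the integral is multiplied by at most $1-2\mu_{\min}^2\zeta^2$.

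Choose the constant $\zeta$ so that $2^k(2C\zeta)^{\varepsilon k/4}\le8^{-k}$. Outside an event of that probability, at least half of these steps contract the integral, and no step increases it. Together with Step I, this proves (6).

**Step III: low frequencies.** By (2), at least $\varepsilon k/2$ indices in $K$ have $|b_l|\in[1/C_0,C_0]$. For these indices and $|\xi|\le\xi_0$, we have $|\Delta\xi b_l/2|\le\pi/2$. So (7) gives
$$|\hat f_K(\xi)|\le e^{-ck\xi^2}\qquad(|\xi|\le\xi_0).$$

Let $f''\ge0$ be the part of $f_K$ coming from $|\mathcal N|<(1-2\delta)N$. Its mass is at most $e^{-ck}$. Write
$$f_K=f''+g+h,$$
where $g$ and $h$ are the parts of $f_K-f''$ with frequencies inside and outside $[-\xi_0,\xi_0]$. By (6), convexity, Plancherel's identity and Fourier inversion,
$$\|h\|_{L^2(\mathbb R)}\le e^{-ck},\qquad\|g\|_\infty\le C/\sqrt k,\qquad\|g'\|_\infty\le C/k.$$

Take $C_1\ge2C$ and $E=\{f_K>C_1/\sqrt k\}$. The set $E$ has length at most $\sqrt k/C_1$, and on it $f_K\le2(f''+h)$. Cauchy–Schwarz gives $\int_Ef_K\le e^{-c_1k}$, which is (a).

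For (b), the same decomposition bounds the integral over $|u|\le k^{2/3}$ by $Ck^{-1/3}\log k$. Since $U_K$ has mean zero and variance $O(k)$, Chebyshev's inequality bounds the rest by $Ck^{-1/3}$. ∎

## Appendix B. Analysis of the Partial-Search Estimator

### B.1 Proof of Theorem 2

Condition on the positions and on $\Pi^\natural$. We have $|\mathcal T|\le e^{H_m}$ and $\log|\Gamma|\le Ck(m+\log n)$, which gives the operation count.

Assumption (iii) implies $\sigma\le\eta/n$. With probability $1-O(n^{-7})$, we thus have $\|w\|_\infty\le\eta/2$ and $\|b\|_\infty\le n-1$. The grid point $\gamma^*$ nearest to $b$ then belongs to $\Gamma$ and satisfies
$$|\langle x,\gamma^*-b\rangle|\le\eta/2\qquad\text{for all }x\in\mathcal A^k.$$
The grid is invariant under permutations of coordinates, so certification does not depend on the order of $J$.

**Step I: no false column is certified.** If $a\notin S\cup J$, the column $X_a$ is independent of $(y,X_J)$. It matches the prediction of a given pair $(J,\gamma)$ with probability at most $\mu_{\max}^n$. By (ii), the probability that any column outside $S$ is certified is at most
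$$p^k|\Gamma|\mu_{\max}^n\le(np)^{-3k}. \tag{8}$$

**Step II: true columns are certified.** Fix $J\subset S$ with $|J|=d$, and fix $a\in S\setminus J$. Order $S$ with $J$ first and $a$ next, and order $b$ accordingly. Write row $i$ of $X_S$ as $x_i=(X_{i,J},z^{(i)})$.

By Hoeffding's inequality, each $z^{(i)}$ lies outside $\mathcal T$ with probability at most $n^{-8}$. By (i), the rows of $X_J$ are distinct except with probability $n^2\mu_{\max}^d\le n^{-7}$. Assume that all $z^{(i)}$ lie in $\mathcal T$ and that these rows are distinct.

For $\gamma=\gamma^*$, the word $z^{(i)}$ is then feasible for row $i$. If a different word $z$ is feasible, then for some row $i'$,
$$|\langle x_{i'}-(X_{i,J},z),\,b\rangle|\le2\eta .$$
The vector in this inner product is nonzero, so its norm is at least $\Delta$. Given $X$, the inequality has probability at most $2\eta/\Delta$ over $b$. A union bound over $(i,i',z)$ gives $2n^2e^{H_m}\eta/\Delta=O(n^{-10})$. Therefore
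$$\mathbb P(J\text{ does not certify }a)=O(n^{-7}). \tag{9}$$
Equations (8) and (9) give $\hat S=S$ with probability $1-O(1/n)$.

If $b$ is known, each amplitude occupies position $d+1$ in one cyclic shift. The same two steps then apply with $|\Gamma|=k$, which proves the last assertion of the theorem.

**Step III: the permutation.** The pair $(\Pi^\natural,\gamma^*)$ is feasible in Stage II. Any feasible pair $(\hat\Pi,\gamma)$ yields a permutation $\pi$, equal to the identity exactly when $\hat\Pi=\Pi^\natural$, with
$$|\langle x_i,b\rangle-\langle x_{\pi(i)},\gamma\rangle|\le2\eta\qquad\text{for all }i. \tag{10}$$

Suppose first that $\|\gamma-b\|_\infty\le4\eta/\Delta$ and that $\pi$ is not the identity. Then two different rows satisfy $|\langle x_i-x_{i'},b\rangle|\le Ck\eta$. This has probability at most $n^2(\mu_{\max}^k+Ck\eta)=O(1/n)$.

For the other grid points, define
$$q(b)=\sup_u\mathbb P\big(|\langle x,b\rangle-u|\le2\eta\ \big|\ b\big).$$
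For independent rows $x,x'$, we have $q(b)^2\le\mathbb P(|\langle x-x',b\rangle|\le4\eta\mid b)$. The mean of the right side is at most $\mu_{\max}^k+4\eta/\Delta=O(n^{-12})$. Thus $q(b)\le n^{-4}$ with probability $1-O(n^{-4})$.

Fix such a $b$ and a grid point with $\|\gamma-b\|_\infty>4\eta/\Delta$. At a fixed point of $\pi$, condition (10) has probability at most $\mu_{\max}$. To see this, fix all entries of the row except the one at which $|\gamma_l-b_l|$ is largest. At most one value of that entry satisfies (10).

If $\pi$ moves $t$ rows, its cycles contain at least $t/3$ disjoint pairs $(i,\pi(i))$. Each pair satisfies (10) with probability at most $q(b)$. These events involve disjoint rows. So for large $n$, the probability that (10) holds for some $\pi$ is at most
$$\sum_{t\ge0}n^t\mu_{\max}^{n-t}n^{-4t/3}\le2\mu_{\max}^n .$$
A union bound over $\Gamma$, together with (8), shows that $\hat\Pi=\Pi^\natural$ with probability $1-O(1/n)$.

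**Step IV: an estimator of column degree $d+1$.** Call a set of $d+1$ columns *closed* if each of its elements is certified by the other $d$. This property depends only on $y$ and on those columns. Hence
$$F^{(a)}=\binom{k-1}{d}^{-1}\#\{\text{closed sets containing }a\}$$
has column degree at most $d+1=k-m+1$.

Outside the event in (8), every closed set lies in $S$. Then $F^{(a)}=0$ for $a\notin S$. For $a\in S$, the number $1-F^{(a)}\in[0,1]$ is the fraction of the $(d+1)$-subsets of $S$ containing $a$ that are not closed. By (9), this fraction has mean $O(kn^{-7})$.

On the event in (8), the total loss is at most $p^{2k}$. Consequently,
$$\mathsf{MMSE}_{k-m+1}\le Ck^2n^{-7}+p^{2k}(np)^{-3k}=O(1/n).\qquad∎$$

### B.2 Proof of Corollary 1

If $\tau<1-R/H$, choose $R'>R$ and $\varepsilon>0$ with $\tau<1-R'/H-\varepsilon$. Eventually $e^{-R'k}\le\sigma\le1$, so Theorem 1 applies.

If $\tau>(1-R/H)_+$, choose $\tau'$ strictly between $(1-R/H)_+$ and $\min(\tau,1)$, and put $m=k-\lceil\tau'k\rceil$. Since $\log n=o(k)$,
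$$H_m+14\log n=(1-\tau')Hk+o(k),\qquad\text{and}\qquad(1-\tau')H<R.$$
All assumptions of Theorem 2 eventually hold, and $k-m+1\le D$. ∎

## Appendix C. Analysis of the Polynomial-Time Estimator

### C.1 Proof of Theorem 3

We may assume that $n$ is large. Let $x_i\in\{\pm1\}^k$ be row $i$ of $\Pi^\natural X_S$.

We use the following guarantee of Lenstra, Lenstra and Lovász (1982). Given a basis of an integer lattice of rank $r$, the LLL algorithm finds in polynomial time a nonzero vector whose length is at most $2^{(r-1)/2}$ times the minimum.

**Stage I.** Put $N_0=(6k)^{k+1}$ and $\eta_0=(18k)^{-(k+1)^2}/n$. Since $\log n\le k$, the $\mathsf{snr}$ assumption gives $\sigma\le\eta_0/n$. Round the labels to multiples $\tilde y_i$ of $\eta_0$. With probability $1-O(1/n)$,
$$|\tilde y_i-\langle x_i,b\rangle|\le\eta_0\qquad\text{for all }i,$$
and the integers $\tilde y_i/\eta_0$ have polynomial bit length. By a union bound, outside an event of probability $(2N_0+1)^kN_0\eta_0\le1/n$, we also have
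$$|\langle z,b\rangle|>N_0\eta_0\qquad\text{for all nonzero }z\in\mathbb Z^k\text{ with }\|z\|_\infty\le N_0. \tag{11}$$

Process the labels in order, keeping a set $I$ of indices whose rows are linearly independent. For the next index $i$, put $J=I\cup\{i\}$ and run LLL on the lattice
$$\{(v,\langle v,\tilde y_J\rangle/\eta_0):v\in\mathbb Z^J\}.$$

If the rows in $J$ are dependent, Cramer's rule gives an integer relation with $\|v\|_1\le(k+1)k^k$. The output of LLL then has length at most $N_1=2^{k+1}(k+1)k^k$.

Conversely, suppose that a nonzero lattice vector has length at most $N_1$. Then $z=\sum_{j\in J}v_jx_j$ satisfies
$$\|z\|_\infty\le(k+1)N_1,\qquad|\langle z,b\rangle|\le(k+2)N_1\eta_0 .$$
Since $(k+2)N_1\le N_0$, condition (11) forces $z=0$.

The output therefore decides whether $x_i$ lies in the span of the rows in $I$. If it does, the output gives the coefficients. Otherwise we add $i$ to $I$. By Lemma 4, the rows have rank $k$. We thus obtain a rational matrix $W=\Pi^\natural X_SU$ of polynomial bit length, where $U$ is invertible and unknown.

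**Stage II.** Let $r_i=U^\top x_i$ be the rows of $W$, and put $u_l=U^{-1}e_l$. Compute the linear space of symmetric matrices $P$ for which $r_i^\top Pr_i$ does not depend on $i$. By Lemma 4, this condition says that $UPU^\top$ is diagonal. The space therefore consists of the matrices $P=\sum_l\alpha_lu_lu_l^\top$, for which
$$Pr_i=\sum_l\alpha_lx_{il}u_l .$$

The map $P\mapsto Pr_1$ is a bijection from this space onto $\mathbb Q^k$. So we can compute the linear maps $T_i:Pr_1\mapsto Pr_i$. They satisfy
$$T_iu_l=x_{1l}x_{il}u_l.$$
By Lemma 4, no two columns agree up to sign. Hence the joint eigenspaces of the $T_i$ are the $k$ lines spanned by the $u_l$.

We find these lines by splitting successively into the eigenspaces for $+1$ and $-1$. At most $k$ nonzero subspaces occur at any time. Each is spanned by some of the $u_l$, so its echelon basis has polynomial bit length. Applying $W$ to the lines and rescaling gives the columns of $\Pi^\natural X_S$, up to sign and order.

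**Stage III.** Choose a constant $t$ with $2^t\ge72t(1+1/\theta)$. For large $n$, we have $k\ge t$. Place each recovered vector in a $t$-tuple of recovered vectors. By Lemma 5, exactly one signed $t$-tuple of $X$ has the same type. We find it among at most $(2p)^t=n^{O(1)}$ candidates.

This identifies $S$ and the matrix $\Pi^\natural X_S$. The rows of $X_S$ are distinct except with probability $n^22^{-k}\le1/n$, so matching them gives $\Pi^\natural$. ∎

### C.2 Supporting lemmas

**Lemma 4.** *Let $n\ge9k^2$. With probability at least $1-e^{-n/32}$, the functions $1$ and $x_lx_{l'}$, $l<l'$, are linearly independent on the rows of $X_S$. In that case, $X_S$ has rank $k$ and no two of its columns agree up to sign.*

*Proof.* A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of $\{\pm1\}^k$. Until the evaluation vectors have full rank, each new row therefore increases their rank with conditional probability at least $1/4$. We need $\binom k2+1\le n/8$ increases, so Chernoff's bound gives the first claim.

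If $X_Su=0$, then $\langle x,u\rangle^2$ is constant on the rows, so $uu^\top$ is diagonal. Thus $u$ has at most one nonzero entry, and $X_Su=0$ forces $u=0$. Finally, two columns that agree up to sign would make some $x_lx_{l'}$ constant. ∎

**Lemma 5.** *Let $n\ge p^\theta$, and let $t$ be a constant with $2^t\ge72t(1+1/\theta)$. With probability $1-O(1/n)$, distinct signed $t$-tuples of columns of $X$ have distinct types.*

*Proof.* Call a tuple *balanced* if every pattern occurs at least $\sqrt n$ times. By Chernoff's bound, for large $n$ all tuples are balanced except with probability
$$(4p)^te^{-n2^{-t}/8}=O(1/n).$$
Fix signed tuples $T\ne T'$. We bound the probability that $T$ is balanced and has the same type as $T'$. We use the fact that a fair binomial with $r$ trials takes any given value with probability at most $r^{-1/2}$.

Suppose first that $T'$ contains a column outside $T$. Condition on all other columns. The other $t-1$ columns of $T'$ divide the rows into $2^{t-1}$ groups. The event requires each group to have at least $2\sqrt n$ rows and a prescribed number of plus signs in the remaining column. Its probability is at most $n^{-2^t/8}$.

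Otherwise, $T'$ arises from $T$ by a nontrivial signed permutation $g$ of the coordinates. Equality of types then says that the pattern counts of $T$ are invariant under $g$. The map $g$ moves at least half of the $2^t$ patterns, so its cycles contain at least $2^t/6$ disjoint pairs $\{v,gv\}$.

Condition on the pair, or unpaired pattern, to which each row belongs. The splits within the pairs are then independent fair binomials. The event requires each pair to contain at least $2\sqrt n$ rows and to split evenly. Its probability is at most $n^{-2^t/24}$.

A union bound over $(T,T')$ gives $(2p)^{2t}n^{-2^t/24}\le(np)^{-t}$. ∎
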